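\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\calA}{\mathcal A}
\newcommand{\calE}{\mathcal E}
\newcommand{\calK}{\mathcal K}
\newcommand{\calN}{\mathcal N}
\newcommand{\calO}{\mathcal O}
\newcommand{\tM}{\widetilde M}
\newcommand{\thetahat}{\widehat\theta}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\renewcommand{\d}{\mathrm d}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\title{Follow the Perturbed Leader for Linear Bandits:\\A Short Proof by Change of Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
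\begin{document}
\maketitle

\begin{abstract}
\citet{wei} proved that Follow-the-Perturbed-Leader (FTPL) with adaptive perturbations has regret $\widetilde\calO(d^{5/4}\sqrt T)$ for adversarial linear bandits over general action sets, and $\widetilde\calO(d\sqrt T)$ given an optimal design. We give a short, self-contained proof of the full theorem. It keeps the algorithm and its parameters, and it covers all of Wei's random-weighting and elliptical perturbations, from Gaussian to Student-$t_2$.

The main observation is that each of these perturbations can be coupled across rounds so that an entire round, including the change of the perturbation law, is one translation. Given a single random scale, this is a translation of independent Gaussian or Laplace scalars, and Cauchy--Schwarz bounds its effect. The proof needs no Hessians, information matrices, or integrals over spheres.
\end{abstract}

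\section{Introduction}

An adversarial linear bandit is a game of $T$ rounds on an action set $\calA\subset\R^d$. The learner plays $a_t\in\calA$ against a hidden vector $\theta_t$ and sees only its own reward. When $\calA$ is large, FTPL is attractive because it touches $\calA$ only through linear optimization. For twenty years, however, the best regret known for FTPL over general action sets scaled as $T^{2/3}$ \citep{ak,dh}. \citet{wei} reached $\sqrt T$ by letting the perturbation grow along the past reward estimators.

\begin{theorem}[\citealp{wei}; informal]\label{thm:informal}
FTPL with geometric resampling and any perturbation from Section~\ref{sec:alg} has regret $\widetilde\calO(d^{5/4}\sqrt T)$ when it explores with a barycentric spanner, and $\widetilde\calO(d\sqrt T)$ when it explores with an optimal design.
\end{theorem}

The formal version is Theorem~\ref{thm:main} below, which is Theorem~13 of \citet{wei} with an explicit logarithmic factor. The only earlier proof we know is Wei's. It differentiates a smoothed support function, and it pays separately for the new estimator and for the change of perturbation. The resulting terms are bounded through shifted information matrices, which must then be estimated for each radial law.

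Our proof has three steps. First, we write all the perturbations in one form, in which an elliptical perturbation is a random weighting whose weights share a random scale. Second, we apply the be-the-leader inequality to this form, which leaves a single stability term. Third, we bound that term by a change of measure. Two lemmas and one theorem (Section~\ref{sec:stab}) replace the more than twenty statements in Sections~6--7 and Appendices~E--H of \citet{wei}. Table~\ref{tab:compare} compares the two arguments.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\caption{Ingredients of the two stability analyses.}\label{tab:compare}
\vspace{4pt}
\begin{tabular}{|l|p{5.9cm}|p{5.2cm}|}
\hline
 & \citet{wei} & \textbf{This paper}\\\hline
Stability terms & two, bounded by three theorems & one, bounded by one theorem\\\hline
Main tool & Hessian formula, Taylor expansion & Cauchy--Schwarz\\\hline
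Random weighting & matrix Fisher-information inequality, by induction over rounds & an explicit translation\\\hline
Elliptical update & interpolation of shape matrices, a second information matrix & the same translation\\\hline
Each radial law & $d$-dimensional shifted integrals & two moment bounds for a scalar\\\hline
\end{tabular}
\end{table}

The algorithm and the theorem are Wei's. So is the plan of bounding stability by the action variance and an elliptical potential. The normalization and the analysis of the estimator were already short. We reprove them along Wei's lines for completeness and claim no novelty there. Appendix~\ref{app:related} gives the origins of the other tools.

\section{Notation and Setting}

\paragraph{Notation.}
We write $\norm\cdot$ for the Euclidean norm, $B_2^d$ for its unit ball, and $\E[W;\calE]$ for $\E[W\mathbf 1_\calE]$. The symbols $\lesssim$ and $\calO$ hide universal constants, and $\widetilde\calO$ also hides logarithms. The oracle returns a maximizer $x(\Theta)$ of $\inner{a,\Theta}$ over $a\in\calA$, with a fixed measurable tie-breaking rule. The maximum value is $h(\Theta)$.

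\paragraph{Setting.}
In round $t$, an adversary who knows the past fixes $r_t(a)=\inner{a,\theta_t}+b_t$ with $|r_t|\le1$ on $\calA$. The learner then draws $a_t$ and observes $y_t=r_t(a_t)$. Let $\E_t$ condition on everything that precedes the learner's draws in round $t$. The regret against a fixed $a\in\calA$ is
\[
\Reg_T(a)=\E\Big[\sum_{t=1}^T\inner{a-a_t,\theta_t}\Big].
\]

\subsection{Action Set Normalization}

\begin{assumption}\label{ass}
We have $rB_2^d\subseteq\mathrm{conv}(\calA)\subseteq RB_2^d$ with $r>0$, and the learner can sample from a distribution $\nu$ on $\calA$ with mean $0$ and covariance $I/d$.
\end{assumption}

Every compact action set with full-dimensional convex hull satisfies this after an affine change of coordinates. A barycentric spanner, which can be computed with the oracle, gives $(r,R)=(1/d,4\sqrt d)$. An optimal design gives $(r,R)=(1/d,1)$. See Appendix~\ref{app:norm}.

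\section{Change of Measure: Motivation and Central Ideas}

\subsection{Gaussian Perturbation}
Treat the reward estimators as fixed vectors $v_1,\dots,v_T$, and let $\Sigma_t=\lambda I+\sum_{\tau<t}v_\tau v_\tau^\top$. A sample from $\calN(0,\Sigma_t)$ can be written as $\sqrt\lambda\,g+\sum_{\tau<t}\xi_\tau v_\tau$ with standard Gaussians $g\in\R^d$ and $\xi_\tau\in\R$. If the analysis reuses these variables across rounds, then the point $X_t$ given to the oracle evolves as $X_{t+1}=X_t+(1+\xi_t)v_t$. Thus the new data and the new noise form a single translation.

Translations are controlled by Cauchy--Schwarz \citep{ham,cr}. If $Y$ has a positive density $p$ and $F$ is bounded, then
\begin{equation}\label{eq:cs}
\begin{aligned}
\big|\E F(Y+c)-\E F(Y)\big|
&=\Big|\E\Big[F(Y)\Big(\frac{p(Y-c)}{p(Y)}-1\Big)\Big]\Big|\\
&\le\sqrt{\E[F(Y)^2]}\,\sqrt{\int\frac{p(y-c)^2}{p(y)}\,\d y-1}.
\end{aligned}
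\end{equation}
Take $Y=X_t$ and $c=sv_t$, and let $F$ be $\inner{x(\cdot),v_t}$ minus its mean. The first factor is the standard deviation $q_t$ of $\inner{x(X_t),v_t}$. The second is $(e^{s^2\kappa_t^2}-1)^{1/2}\approx|s|\kappa_t$, where $\kappa_t^2=v_t^\top\Sigma_t^{-1}v_t$. So round $t$ costs about $q_t\kappa_t$. The estimator ensures $\E[q_t^2]\lesssim d$, and $\sum_t\kappa_t^2\lesssim d\log(2T)$, so the total cost is $\widetilde\calO(d\sqrt T)$.

\subsection{Heavier Tails}
A radial Laplace or Student-$t_2$ vector is a Gaussian vector times an independent scalar $\sigma$. The same argument therefore applies given $\sigma$. Its bound is too weak only for very large $\sigma$ (Student-$t_2$), very small $\sigma$ (radial Laplace), or a very large weight $\xi_t$. In those cases we use the trivial bound on $F$. Their total weight is $\calO(\kappa_t^2/d+1/T)$, which sums to $\calO(\log(2T))$.

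\section{Algorithm Overview}\label{sec:alg}

Wei's algorithm has parameters $\gamma,\beta,N,\lambda$. In round $t$, let $p_t$ be the law of $x(\sum_{\tau<t}\thetahat_\tau+Z_t)$ for a fresh perturbation $Z_t$, and let $\widetilde p_t=(1-\gamma)p_t+\gamma\nu$. The learner does the following.
\begin{enumerate}
\item Draw $a_t,\bar a_t$ and $a_i',a_i''$ ($1\le i\le N$) independently from $\widetilde p_t$. Play $a_t$ and observe $y_t$.
\item Set $Q_i=I-\frac\beta2(a_i'-a_i'')(a_i'-a_i'')^\top$ and $H_t=\beta\sum_{i=0}^NQ_1\cdots Q_i$, where the empty product is $I$.
\item Set $\thetahat_t=H_t(a_t-\bar a_t)y_t$.
\end{enumerate}
We abbreviate $v_t=\thetahat_t$ and keep $\Sigma_t=\lambda I+\sum_{\tau<t}v_\tau v_\tau^\top$. Let $U\in\R^d$ have one of the three densities in Table~\ref{tab:laws}. There are two constructions of $Z_t$.

\paragraph{Random-Weighting Perturbations.}
Here $Z_t=\sqrt\lambda\,U+\sum_{\tau<t}\xi_\tau v_\tau$. The weights $\xi_\tau$ are i.i.d.\ and independent of $U$. Their density $\varphi$ is either standard Gaussian or Laplace, $\varphi(\xi)=e^{-|\xi|}/2$.

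\paragraph{Elliptical Perturbations.}
Here $Z_t=\Sigma_t^{1/2}U$.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.5}
\caption{In each row, $U$ has the law of $\sigma g$, where $g\sim\calN(0,I)$ is independent of $\sigma>0$, and $\E\sigma\le\sqrt2$. The intervals $J_k$ are used in Lemma~\ref{lem:scale}. The entries are verified in Appendix~\ref{app:scale}.}\label{tab:laws}
\vspace{4pt}
\begin{tabular}{|c|c|c|c|}
\hline
Distribution & Density of $U$ $\propto$ & Law of $\sigma^2$ & $J_k$\\\hline
Gaussian & $e^{-\norm z^2/2}$ & $1$ & $(0,\infty)$\\\hline
Radial Laplace & $e^{-\sqrt d\norm z}$ & $\chi^2_{d+1}/d$ & $[\max\{k,\frac1{4T}\},\infty)$\\\hline
Student-$t_2$ & $(1+\norm z^2)^{-(d+2)/2}$ & $1/\chi^2_2$ & $(0,T]$\\\hline
\end{tabular}
\end{table}

\paragraph{A Common Form.}
Take $\sigma,g,\xi_1,\dots,\xi_T$ independent. In both constructions, $Z_t$ has the law of
\begin{equation}\label{eq:common}
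\sigma\sqrt\lambda\,g+\omega\sum_{\tau<t}\xi_\tau v_\tau,\qquad
\omega=\begin{cases}1&\text{(random weighting)},\\ \sigma&\text{(elliptical, with Gaussian $\xi_\tau$)}.\end{cases}
\end{equation}
For random weighting this is Table~\ref{tab:laws}. In the elliptical case, both \eqref{eq:common} and $\Sigma_t^{1/2}\sigma g$ are $\calN(0,\sigma^2\Sigma_t)$ given $\sigma$.

\section{Regret Decomposition}\label{sec:decomp}

In this section and the next, $v_1,\dots,v_T$ is an arbitrary fixed sequence with $\norm{v_t}\le G$. Expectations are over one draw of $\sigma,g,\xi_1,\dots,\xi_T$, which is used only in the analysis. Define
\[
X_1=\sigma\sqrt\lambda\,g,\qquad X_{t+1}=X_t+s_tv_t,\qquad s_t=1+\omega\xi_t .
\]
By \eqref{eq:common}, $x(X_t)$ has law $p_t$. Let $\mu_t$ and $M_t$ be the mean and covariance of $p_t$, and put
\[
f_t(\Theta)=\inner{x(\Theta)-\mu_t,v_t},\qquad
S_t=\E\big[s_t\big(f_t(X_{t+1})-f_t(X_t)\big)\big].
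\]
The be-the-leader step \citep{kv} is
\[
h(X_{t+1})=\inner{x(X_{t+1}),X_t+s_tv_t}\le h(X_t)+s_t\inner{x(X_{t+1}),v_t}.
\]
All terms are integrable because $\E\sigma<\infty$. The weight $\xi_t$ has mean zero and is independent of $(\omega,X_t)$, so $\E[s_tx(X_t)]=\mu_t$. Taking expectations therefore gives
\[
\E h(X_{t+1})\le\E h(X_t)+\inner{\mu_t,v_t}+S_t.
\]
At the two ends, $\E h(X_1)\le R\,\E\norm{X_1}\le R\sqrt{2d\lambda}$, and $\E h(X_{T+1})\ge\inner{a,\E X_{T+1}}=\sum_t\inner{a,v_t}$ for every $a\in\calA$. Summing over $t$,
\begin{equation}\label{eq:decomp}
\sum_{t=1}^T\inner{a-\mu_t,v_t}\le R\sqrt{2d\lambda}+\sum_{t=1}^TS_t .
\end{equation}

\section{Stability Analysis for Both Constructions}\label{sec:stab}

We bound $S_t$ in terms of
\[
q_t=\sqrt{v_t^\top M_tv_t}=\sqrt{\E[f_t(X_t)^2]},\qquad \kappa_t=\sqrt{v_t^\top\Sigma_t^{-1}v_t}.
\]
Given $\sigma$ and $\xi_t$, we can move $X_t$ to $X_{t+1}$ by translating the noise vector $(g,\xi_1,\dots,\xi_{t-1})$. The next lemma is \eqref{eq:cs} for this translation, whose length is at most $u_t$.

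\begin{lemma}[Translation]\label{lem:shift}
Let $u_t=\kappa_t|s_t|/\min\{\sigma,\omega\}$. Then
\[
\big|\E[f_t(X_{t+1})-f_t(X_t)\mid\sigma,\xi_t]\big|\le\sqrt2\,u_te^{u_t^2}\sqrt{\E[f_t(X_t)^2\mid\sigma]}.
\]
\end{lemma}

It remains to average over the two scalars $\sigma$ and $\xi_t$. The radial law enters only through the following bounds.

\begin{lemma}[Scale]\label{lem:scale}
For every row of Table~\ref{tab:laws} and every $k\in[0,1/4]$,
\[
\E\big[(\sigma^2+\sigma^{-2})e^{4k^2/\sigma^2};\,\sigma\in J_k\big]\lesssim\log(2T),\qquad
\E[1+\sigma;\,\sigma\notin J_k]\lesssim\frac{k^2}d+\frac1T .
\]
\end{lemma}

\begin{theorem}[Bounding $S_t$]\label{thm:stab}
Suppose $\sqrt\lambda\ge4\ell G$, where $\ell=1$ for elliptical perturbations and $\ell=1+2\log T$ for random-weighting perturbations. Then
\[
S_t\lesssim\sqrt{\log(2T)}\,q_t\kappa_t+RG\Big(\frac{\kappa_t^2}d+\frac1T\Big).
\]
\end{theorem}

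The proofs are in Appendices~\ref{app:stab} and~\ref{app:scale}.

\section{Geometric Resampling and Final Regret Bounds}

\subsection{Parameter Choices and Estimator Bounds}
We use the parameters of \citet{wei}:
\begin{equation}\label{eq:params}
\begin{gathered}
L=\log\frac{4RT}r,\qquad\beta=\frac1{2R^2},\qquad\gamma=\frac{4R(L+1)d^{3/4}}{\sqrt T},\qquad N+1=\Big\lceil\frac{Ld}{\beta\gamma}\Big\rceil,\\
G=2R\beta(N+1),\qquad
\lambda=\begin{cases}CG^2\log^2(RGT)&\text{(random weighting)},\\ CG^2&\text{(elliptical)}.\end{cases}
\end{gathered}
\end{equation}
Wei takes $C$ to be a sufficiently large universal constant. Any fixed $C\ge64$ works here. If $\gamma>1/2$, then every learner has regret at most $2T<4\gamma T$, which is already the bound of Theorem~\ref{thm:main}. We therefore assume $\gamma\le1/2$.

\begin{lemma}[Estimator bounds; \citealp{wei}]\label{lem:est}
Under Assumption~\ref{ass} and \eqref{eq:params},
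\[
\norm{\thetahat_t}\le G,\qquad\norm{\E_t[\thetahat_t]-\theta_t}\le\frac1{4RT},\qquad\E_t[\thetahat_t^\top M_t\thetahat_t]\le8d .
\]
\end{lemma}

Appendix~\ref{app:est} contains a full proof.

\subsection{Final Regret Bounds}
In \eqref{eq:decomp}, the stability terms sum to $\widetilde\calO(d\sqrt T+RG)$ in expectation, where $G\le d^{1/4}\sqrt T/2$. The initial term $R\sqrt{2d\lambda}$ and the exploration cost $\gamma T$ are both $\widetilde\calO(Rd^{3/4}\sqrt T)$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and choose the parameters \eqref{eq:params}. Use any radial law in Table~\ref{tab:laws}, either in the elliptical construction or in the random-weighting construction with Gaussian or Laplace weights. Then, for every $a\in\calA$,
\[
\Reg_T(a)\lesssim\big(d+Rd^{3/4}\big)\sqrt T\,\log\frac{4RT}r .
\]
\end{theorem}

The proof is in Appendix~\ref{app:final}. Substituting $(r,R)=(1/d,4\sqrt d)$ and $(r,R)=(1/d,1)$ gives Theorem~\ref{thm:informal}.

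\section{Open Problems}

The form \eqref{eq:common} requires the radial law to be a Gaussian scale mixture. We do not know an equally short argument for other elliptical laws. Inequality \eqref{eq:cs} requires a density, so the binary weights mentioned by \citet{wei} remain out of reach. Finally, our proof does not decide whether FTPL can attain $\widetilde\calO(d\sqrt T)$ from the oracle alone.

\section*{AI Disclosure}
This paper, including its proofs, was written by Claude, an AI model.

\appendix

\section{Other Related Work}\label{app:related}

\paragraph{Analyses of FTPL.}
Wei's proof follows the smoothing approach of \citet{smooth}. So does the recent full-information analysis of \citet{ntf}, which treats a fixed Gaussian covariance. We return to the argument of \citet{kv}. Perturbations that gain one increment per round appear in \citet{dln} and \citet{ekw}, and with Gaussian weights in \citet{bh} and \citet{vbrs}. For binary classification, \citet{bh} already bound the effects of the new loss and the new noise together. \citet{dp} measure the stability of FTPL by divergences, and \citet{hhsy} and \citet{bhs} use the $\chi^2$ divergence for this purpose against smoothed adversaries.

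\paragraph{Other tools.}
The scale mixtures in Table~\ref{tab:laws} are classical \citep{am}; the radial Laplace one underlies the Bayesian group lasso \citep{kggc}. Lemma~\ref{lem:shift} spreads a translation over independent summands. The infinitesimal version of this idea is behind the inequality of \citet{stam} and Lemma~5 of \citet{wei}. The tangent-line bound for the Laplace density and the clipping of large values also appear in Wei's proof. Matrix geometric resampling is due to \citet{no}. The elliptical potential bound is standard; see \citet{aps}.

\section{Action Set Normalization}\label{app:norm}

Let $\calK\subset\R^d$ be compact with full-dimensional convex hull, and write $\bar z=(z,1)\in\R^{d+1}$. For a distribution $\pi$ on $\calK$ with mean $m$ and invertible covariance, put $V=\E_\pi[\bar z\bar z^\top]$ and $\phi(z)=(d\Cov(\pi))^{-1/2}(z-m)$. Let $\calA=\phi(\calK)$ and let $\nu$ be the image of $\pi$. Then $\nu$ has mean $0$ and covariance $I/d$. Block elimination gives $\det V=\det\Cov(\pi)$ and
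\[
\bar z^\top V^{-1}\bar z=1+d\norm{\phi(z)}^2 .
\]

\emph{Barycentric spanner.} With $\calO(d^2\log(d+1))$ oracle calls, the algorithm of \citet{ak} finds $z_0,\dots,z_d\in\calK$ such that every $z\in\calK$ satisfies $\bar z=\sum_ic_i\bar z_i$ with $|c_i|\le2$. For $\pi$ uniform on these points, $\bar z^\top V^{-1}\bar z=(d+1)\norm c^2$. Hence $\norm{\phi(z)}^2\le4(d+1)^2/d\le16d$ and $\norm{\phi(z_i)}=1$.

\emph{Optimal design.} By \citet{kw}, a distribution $\pi$ maximizing $\det V$ satisfies $\bar z^\top V^{-1}\bar z\le d+1$ on $\calK$. Hence $\norm{\phi(z)}\le1$.

In both cases $\nu$ is supported in $B_2^d$. For a unit vector $w$ and $a\sim\nu$, the variable $W=\inner{a,w}$ lies in $[-1,h(w)]$. So $0\le\E[(W+1)(h(w)-W)]=h(w)-1/d$, which gives $r=1/d$.

\section{Proofs of Lemma~\ref{lem:shift} and Theorem~\ref{thm:stab}}\label{app:stab}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
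Both scalar densities satisfy $\int\varphi(y-b)^2/\varphi(y)\,\d y\le e^{2b^2}$ for all $b\in\R$. For the Gaussian, the integral equals $e^{b^2}$. For the Laplace density, $|y-b|\ge|y|-b\operatorname{sign}(y)$ bounds it by
\[
\int\varphi(y)e^{2b\operatorname{sign}(y)}\,\d y=\cosh(2b)\le e^{2b^2}.
\]

Condition on $(\sigma,\xi_t)$. The vector $Y=(g,\xi_1,\dots,\xi_{t-1})$ is independent of this pair and has independent coordinates. Multiplying the scalar bounds, its density $p$ satisfies $\int p(y-c)^2/p(y)\,\d y\le e^{2\norm c^2}$. Moreover, $X_t$ is an affine function of $Y$:
\[
X_t=\Phi(Y):=\sigma\sqrt\lambda\,g+\sum_{\tau<t}(1+\omega\xi_\tau)v_\tau.
\]
Put $w=\Sigma_t^{-1}v_t$ and
\[
c=s_t\Big(\frac{\sqrt\lambda\,w}\sigma,\ \frac{\inner{v_1,w}}\omega,\dots,\frac{\inner{v_{t-1},w}}\omega\Big).
\]
By the definition of $\Sigma_t$,
\[
\Phi(Y+c)=X_t+s_t\Sigma_tw=X_{t+1},\qquad
\norm c^2\le\frac{s_t^2\,w^\top\Sigma_tw}{\min\{\sigma,\omega\}^2}=u_t^2 .
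\]
Now apply \eqref{eq:cs} to $F=f_t\circ\Phi$, and use $e^{2u_t^2}-1\le2u_t^2e^{2u_t^2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
Drop the index $t$ and put $\eta=1+|\xi|$. Note that $\kappa\le G/\sqrt\lambda\le1/(4\ell)$. Let $\calE$ be an event determined by $(\sigma,\xi)$. On $\calE$, use Lemma~\ref{lem:shift} and then Cauchy--Schwarz. Off $\calE$, use that any two values of $f$ differ by at most $2RG$. This gives
\begin{equation}\label{eq:split}
S\le q\sqrt{2\,\E[s^2u^2e^{2u^2};\calE]}+2RG\,\E[|s|;\calE^c].
\end{equation}
Since $|s|\le\eta\max\{1,\omega\}$ and $\omega\in\{1,\sigma\}$, we have
\[
|s|\le\eta(1+\sigma),\qquad s^2u^2=\frac{\kappa^2s^4}{\min\{\sigma,\omega\}^2}\le\kappa^2\eta^4(\sigma^2+\sigma^{-2}).
\]
Next we choose $k\le\kappa\eta$ and $\zeta$, both depending only on $\xi$, such that $2u^2\le4k^2/\sigma^2+\zeta$ whenever $k\le1/4$.
\begin{itemize}
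\item \emph{Elliptical.} Here $u=\kappa|\sigma^{-1}+\xi|$ and $\xi$ is Gaussian. Take $k=\kappa$ and $\zeta=\xi^2/4$. Then $k\le1/4$ always.
\item \emph{Random weighting.} Here $u\le\kappa\eta\max\{1,\sigma^{-1}\}$. Take $k=\kappa\eta$ and $\zeta=1/8$. If $k>1/4$, then $\eta>\ell$, that is, $e^{|\xi|/2}>T$.
\end{itemize}
In both cases $\E[\eta^4e^\zeta]\lesssim1$ and $\E[\eta;k>1/4]\le\E[\eta e^{|\xi|/2}]/T\lesssim1/T$.

Set $\calE=\{k\le1/4,\ \sigma\in J_k\}$. Since $\sigma$ is independent of $\xi$, Lemma~\ref{lem:scale} applies given $\xi$, and
\begin{align*}
\E[s^2u^2e^{2u^2};\calE]&\le\kappa^2\,\E\big[\eta^4e^\zeta(\sigma^2+\sigma^{-2})e^{4k^2/\sigma^2};\calE\big]\lesssim\kappa^2\log(2T),\\
\E[|s|;\calE^c]&\lesssim\E[\eta;k>1/4]\,\E[1+\sigma]+\E\Big[\eta\Big(\frac{k^2}d+\frac1T\Big)\Big]\lesssim\frac{\kappa^2}d+\frac1T .
\end{align*}
Substituting these into \eqref{eq:split} completes the proof.
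\end{proof}

\section{Justifying Table~\ref{tab:laws} and Lemma~\ref{lem:scale}}\label{app:scale}

\paragraph{Gaussian.} All claims are immediate from $\sigma=1$.

\paragraph{Radial Laplace.}
Here $\E\sigma^2=(d+1)/d\le2$, and $\sigma$ has density proportional to $y^de^{-dy^2/2}$. So the density of $\sigma g$ at $z$ is proportional to
\[
\int_0^\infty\exp\Big(-\frac{dy^2}2-\frac{\norm z^2}{2y^2}\Big)\d y=\sqrt{\frac\pi{2d}}\,e^{-\sqrt d\norm z},
\]
by the classical formula $\int_0^\infty e^{-Ay^2-B/y^2}\d y=\frac12\sqrt{\pi/A}\,e^{-2\sqrt{AB}}$ for $A>0$ and $B\ge0$. For $0<\varepsilon\le1/4$ and $n=d+1$, Markov's inequality gives
\begin{equation}\label{eq:small}
\Pr(\sigma<\varepsilon)\le e^{n/2}\,\E\big[e^{-\chi_n^2/(2\varepsilon^2)}\big]
=\Big(\frac e{1+\varepsilon^{-2}}\Big)^{n/2}
\le(e\varepsilon^2)^{n/2}\le\frac{e\varepsilon^2}{2^{d-1}}\le\frac{e\varepsilon^2}d .
\end{equation}
Off $J_k$ we have $1+\sigma\le2$, so \eqref{eq:small} with $\varepsilon=\max\{k,1/(4T)\}$ gives the second bound of Lemma~\ref{lem:scale}. On $J_k$ we have $e^{4k^2/\sigma^2}\le e^4$. The first bound then follows from $\E\sigma^2\le2$ and
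\[
\E[\sigma^{-2};\sigma\in J_k]\le\int_0^{16T^2}\Pr(\sigma^{-2}>y)\,\d y\le16+\int_{16}^{16T^2}\frac ey\,\d y\lesssim\log(2T).
\]

\paragraph{Student-$t_2$.}
Here $1/\sigma$ has density $ye^{-y^2/2}$, so $\E\sigma=\sqrt{\pi/2}$. The density of $\sigma g$ at $z$ is proportional to $\int_0^\infty y^{d+1}e^{-y^2(1+\norm z^2)/2}\,\d y$, and hence to $(1+\norm z^2)^{-(d+2)/2}$. Since $4k^2\le1/4$, the two expectations in Lemma~\ref{lem:scale} are at most
\[
\int_{1/T}^\infty(y^{-1}+y^3)e^{-y^2/4}\,\d y\lesssim\log(2T)
\qquad\text{and}\qquad
\int_0^{1/T}(y+1)\,\d y\le\frac2T .
\]

\section{Geometric-Resampling Proof}\label{app:est}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
The argument is that of \citet[Appendix~I]{wei}. Write $\E$ for $\E_t$, and set
\[
\tM=\Cov(\widetilde p_t),\qquad K=\E Q_i=I-\beta\tM,\qquad V_i=Q_1\cdots Q_i,\qquad\delta=(a_t-\bar a_t)y_t .
\]
The law of total covariance gives $\tM\succeq\frac12M_t+\frac\gamma dI$. The choice of $\beta$ gives $0\preceq Q_i\preceq I$, and so $0\preceq K\preceq(1-\beta\gamma/d)I$. The vector $\delta$ is independent of $H_t$ and satisfies $\norm\delta\le2R$, $\E\delta=\tM\theta_t$ and $\E[\delta\delta^\top]\preceq2\tM$. We also have the geometric sum
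\begin{equation}\label{eq:geo}
\beta\sum_{j=0}^n\tM K^j=I-K^{n+1}\preceq I .
\end{equation}

\emph{Range.} Each $V_i$ is a contraction, so $\norm{\thetahat_t}\le2R\beta(N+1)=G$.

\emph{Bias.} Since $\E V_i=K^i$ commutes with $\tM$, \eqref{eq:geo} gives $\E\thetahat_t-\theta_t=-K^{N+1}\theta_t$. Since $|r_t|\le1$ on $rB_2^d$, we have $\norm{\theta_t}\le1/r$. The bias therefore has norm at most $e^{-L}/r=1/(4RT)$.

\emph{Second moment.} We have $\E[\thetahat_t^\top M_t\thetahat_t]\le4\,\E\tr(\tM H_t\tM H_t^\top)$. Expand $H_t=\beta\sum_iV_i$ and count the nonnegative diagonal terms twice. Using $\E[V_j\mid Q_1,\dots,Q_i]=V_iK^{j-i}$ for $j\ge i$, and then \eqref{eq:geo},
\[
\E\tr(\tM H_t\tM H_t^\top)
\le2\beta^2\sum_{0\le i\le j\le N}\E\tr(\tM V_i\tM K^{j-i}V_i^\top)
\le2\sum_{i=0}^N\E\tr\big((I-K)V_iV_i^\top\big).
\]
Let $Q_{N+1}$ be one more independent factor. Then $Q_{N+1}V_i$ has the law of $V_{i+1}$, and $\E[Q_{N+1}^2]\preceq K$. Hence $\E\norm{V_{i+1}}_F^2\le\E\tr(KV_iV_i^\top)$, where $\norm\cdot_F$ is the Frobenius norm. The right-hand side above is thus at most
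\[
2\sum_{i=0}^N\big(\E\norm{V_i}_F^2-\E\norm{V_{i+1}}_F^2\big)\le2\norm I_F^2=2d.\qedhere
\]
\end{proof}

\section{Proof of the Final Regret Bound}\label{app:final}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first check the hypothesis of Theorem~\ref{thm:stab}. We have $R^2\ge\tr\Cov(\nu)=1$ and $L\ge\log(4T)$. With $\gamma\le1/2$, \eqref{eq:params} gives
\[
4\le\frac{2RLd}\gamma\le G\le\frac{2R(L+1)d}\gamma=\frac{d^{1/4}\sqrt T}2,\qquad RG\le T .
\]
Thus $\frac12(1+2\log T)\le\log(RGT)\le2L$. Since $C\ge64$, both constructions satisfy $4\ell G\le\sqrt\lambda\lesssim LG$.

Fix a realization of the game and take $v_t=\thetahat_t$, so that $\norm{v_t}\le G$ by Lemma~\ref{lem:est}. The algorithm's $p_t$ depends on the history only through $v_1,\dots,v_{t-1}$, so it is the $p_t$ of Section~\ref{sec:decomp} for this sequence. Since $\kappa_t\le1$, $\det\Sigma_{t+1}=(1+\kappa_t^2)\det\Sigma_t$ and $\Sigma_{T+1}\preceq(1+T)\lambda I$,
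\[
\sum_{t=1}^T\kappa_t^2\le2\sum_{t=1}^T\log(1+\kappa_t^2)=2\log\frac{\det\Sigma_{T+1}}{\det\Sigma_1}\le2dL .
\]
By \eqref{eq:decomp}, Theorem~\ref{thm:stab} and Cauchy--Schwarz, every realization satisfies
\[
\sum_{t=1}^T\inner{a-\mu_t,\thetahat_t}\lesssim LRG\sqrt d+L\Big(d\sum_{t=1}^T\thetahat_t^\top M_t\thetahat_t\Big)^{1/2}.
\]
By Jensen's inequality and Lemma~\ref{lem:est}, the right-hand side has expectation $\calO\big(L(Rd^{3/4}+d)\sqrt T\big)$.

Finally, $\E_t[a_t]=(1-\gamma)\mu_t$, $\inner{\mu_t,\theta_t}=r_t(\mu_t)-r_t(0)\le2$ and $\norm{a-\mu_t}\le2R$. The bias bound in Lemma~\ref{lem:est} then gives
\[
\E_t\inner{a-a_t,\theta_t}\le\E_t\inner{a-\mu_t,\thetahat_t}+\frac1{2T}+2\gamma .
\]
Sum over $t$ and take expectations. The last two terms contribute $\frac12+2\gamma T\lesssim LRd^{3/4}\sqrt T$, and the theorem follows.
\end{proof}

\end{document}
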